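# How Many Observations Does Rank Revealing QR Need to Count Factors?

Claude

*Autonomous unpublished manuscript*

## Abstract

A $K$-dimensional series $y_n=Hx_n+\varepsilon_n$, $n=1,\ldots,N$, is driven by a bounded number $p$ of factors of strength $K^{1-\delta}$, $0\le\delta<1$. The thesis [1] estimates $p$ from ratios of the pivots in a Rank Revealing QR (RRQR) decomposition of the sample autocovariance matrix $\tilde M$, and gives $N\gg K^{5+4\delta}$ as a sufficient condition. Here the exact order of the worst-case sample size is found under a uniform version of its assumptions: white noise whose covariance has bounded norm, bounded fourth moments, $\psi$-mixing, and fixed numbers of lags and candidate orders.

The rule of [1] needs $K^{1+4\delta}$ observations. With the best offset in the ratios, $K^{3\delta}+K^{(1+6\delta)/3}$ are needed. The best function of the leading pivot columns needs $K^{2\delta}+K^{(1+4\delta)/3}$. The best function of the leading singular values needs $K^{4\delta/3}$, and the best unrestricted rule needs $1+K^{2\delta-1}$. Each order is attained by an explicit rule and matched by an example, with no logarithmic gap.

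## Terminology

1. $\Sigma_{ab}(l)=\operatorname{Cov}(a_{n+l},b_n)$, and $\Sigma=\Sigma_{yy}(0)$.
2. $\sigma_i(B)$ is the $i$th largest singular value of $B$, and $B(:,j)$ is its $j$th column. $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the positive semidefinite order.
3. $W$ denotes a matrix of independent $N(0,1)$ entries, and $e_j$ a coordinate vector.
4. All limits are taken as $K,N\to\infty$, and $a\gg b$ means $a/b\to\infty$.
5. The constants $c,C>0$ depend only on the fixed parameters of Section 2. The symbols $O_P$ and $o_P$ are uniform over the model class.

## 1 Introduction

A factor model explains the serial dependence of many observed series through a few hidden ones:
$$
y_n=Hx_n+\varepsilon_n,\qquad y_n\in\mathbb R^K,\quad x_n\in\mathbb R^p. \tag{1.1}
$$
If the noise is white and uncorrelated with past factors, the columns of $M=[\Sigma_{yy}(1)\ \cdots\ \Sigma_{yy}(m)]$ lie in the range of $H$. Counting factors then amounts to finding the rank of $M$. Its sample version is
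$$
\tilde M=[\tilde\Sigma_{yy}(1)\ \cdots\ \tilde\Sigma_{yy}(m)],\qquad
\tilde\Sigma_{yy}(l)=\frac1{N-l}\sum_{n=1}^{N-l}(y_{n+l}-\bar y)(y_n-\bar y)^\top .
$$

In [1], the Hybrid-III algorithm of [2] is applied to $\tilde M$. The resulting diagonal entries $\gamma_i$, called pivots here, give the estimate
$$
\hat p=\arg\max_{1\le i<P}r_i,\qquad r_i=\frac{\gamma_i+\tau}{\gamma_{i+1}+\tau}, \tag{1.2}
$$
with the offset $\tau=\gamma_1/\sqrt{KN}$.

The condition $N\gg K^{5+4\delta}$ of [1, Chapter 5] is severe. Part of it could be due to the analysis, part to the offset, part to the use of ratios, and part to pivoting itself. This paper determines each part.

### 1.1 Outline of the approach

A factor spread over all coordinates contributes a singular value of order $K^{1-\delta}$ to $M$, but a pivot only of order $K^{1/2-\delta}$. Sampling error concentrated in a few columns suffers no such reduction. The largest pivot that it can produce is shown to have order
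$$
\nu=(K/N)^{1/2}+(K/N)^{3/4}. \tag{1.3}
$$

The lower bounds use series that are active only in short, isolated episodes. Their sample autocovariances can be written down exactly, including the effect of the sample mean. This allows a factor to be added without any change in the leading pivots, or in the leading singular values.

### 1.2 Section outline

Section 2 fixes the model and the rules, and Section 3 reviews existing results. The theorem is stated in Section 4. Section 5 bounds the perturbation of $M$, Section 6 proves sufficiency, and Section 7 proves necessity. Section 8 discusses the scope of the result.

### 1.3 Contributions

Under conditions (B1)–(B4) below, with $m$ and $P$ fixed, the worst-case sample size is of order $K^a$, with $a$ as follows.

| Rule | Exponent $a$ | $\delta=0$ | $\delta=1/2$ |
|---|---|---|---|
| Sufficient condition in [1] | $5+4\delta$ | 5 | 7 |
| Rule of [1], exactly | $1+4\delta$ | 1 | 3 |
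| Ratio rule, best offset | $\max\{3\delta,(1+6\delta)/3\}$ | 1/3 | 3/2 |
| Best use of leading pivot columns | $\max\{2\delta,(1+4\delta)/3\}$ | 1/3 | 1 |
| Best use of leading singular values | $4\delta/3$ | 0 | 2/3 |
| Best rule | $\max\{0,2\delta-1\}$ | 0 | 0 |

The guarantee in [1] can therefore be improved by the factor $K^4$, and by no more unless the rule is changed.

It is argued in [1] that the QR rule is preferable to order selection by Eigen Value Decomposition (EVD). In the worst case, however, every rule based on the leading pivot columns needs more data than a simple EVD rule, by a factor of order at least $K^{1/3}$.

## 2 Data Model and Summary of the Rules

### 2.1 Assumptions on the data

Fix $m\ge1$, $P\ge3$, $0\le\delta<1$ and $C_0$. Put $\lambda=K^{1-\delta}$. The class $\mathcal C_K$ consists of the models (1.1) with $1\le p<P$ in which $(x_n,\varepsilon_n)$ is strictly stationary with mean zero, and the following hold.

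- **(B1)** $\|\Sigma_{xx}(0)\|\le C_0$ and $\sigma_p([\Sigma_{xx}(1)\ \cdots\ \Sigma_{xx}(m)])\ge1/C_0$.
- **(B2)** $\Sigma_{\varepsilon\varepsilon}(l)=0$ and $\Sigma_{\varepsilon x}(l)=0$ for all $l\ge1$, and $\|\Sigma_{\varepsilon\varepsilon}(0)\|\le C_0$.
- **(B3)** The eigenvalues of $H^\top H$ lie in $[\lambda/C_0,\,C_0\lambda]$.
- **(B4)** $\mathbb Ey_{n,j}^4\le C_0$ for every $j$, and $\sum_{g\ge1}g\,\psi(g)^{1/2}\le C_0$.

Here $\psi(g)$ is the supremum of $|\mathbb P(U\cap V)/(\mathbb P(U)\mathbb P(V))-1|$ over events $U\in\sigma(y_n:n\le0)$ and $V\in\sigma(y_n:n\ge g)$ of positive probability.

These are conditions (A1)–(A7) of [1], with constants independent of $K$ and with the $\psi$-mixing option in (A5). Condition (A4) is read in the spectral norm, as in [1, Chapter 6]. Factors may be correlated with present and past noise.

Let $Q$ be an orthonormal basis of the range of $H$, and put $A=I-QQ^\top$. For $l\ge 1$,
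$$
\Sigma_{yy}(l)=H\Sigma_{xx}(l)H^\top+H\Sigma_{x\varepsilon}(l),
$$
and the last term has norm $O(\sqrt\lambda)$. Hence, for large $K$,
$$
AM=0,\qquad c\lambda\le\sigma_p(M)\le\sigma_1(M)\le C\lambda. \tag{2.1}
$$
The assumptions also give
$$
\Sigma\preceq C(\lambda QQ^\top+I),\quad \operatorname{tr}\Sigma\le CK,\quad
\operatorname{tr}\Sigma^2\le C(\lambda^2+K),\quad \mathbb E\|y_n\|^4\le CK^2. \tag{2.2}
$$

### 2.2 RRQR decomposition

With assumed rank $i$, Hybrid-III starts from QR with column pivoting and repeats two moves, for $k=i$ and $k=i+1$. The first brings to position $k$ a column farthest from the span of the first $k-1$ columns. The second reorders the first $k$ columns, using only those columns. Ties are resolved by a fixed convention involving only the indices of the leading and tied columns.

Pivots are taken nonnegative, and $\gamma_k=0$ if $k$ exceeds the rank. On halting, the following hold for $k=i,i+1$; see [2] or [1, Chapter 4].

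- **(H1)** Every column is within distance $\gamma_k$ of the span of the first $k-1$ columns.
- **(H2)** $\gamma_k$ is at most $\sqrt k$ times the smallest singular value of the first $k$ columns.

The ratio $r_i$ uses the run with assumed rank $i$. As in the analysis of [1], the $\gamma_1$ in the offset comes from the run with $i=1$, so it is the largest column norm.

### 2.3 Families of rules

Rules may depend on $K$, $N$ and the fixed parameters.

- $\mathcal R_1$ contains only (1.2) with $\tau=\gamma_1/\sqrt{KN}$.
- $\mathcal R_2$ contains (1.2) with any positive function of the pivots as the common offset $\tau$.
- $\mathcal R_3$ contains all functions of the indices and entries of the leading $i+1$ columns in the runs $i=1,\ldots,P-1$.
- $\mathcal R_4$ contains all functions of $\sigma_1(\tilde M),\ldots,\sigma_P(\tilde M)$, that is, of the leading eigenvalues in the EVD method.
- $\mathcal R_5$ contains all functions of the data.

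Note that $\mathcal R_1\subset\mathcal R_2\subset\mathcal R_3$.

## 3 Existing Results

### 3.1 EVD method

Lam, Yao and Bathia [3] and Lam and Yao [4] study the eigenanalysis of $\tilde M\tilde M^\top$. Under mixing and moment conditions, their basic requirement is $N\gg K^{2\delta}$. That result permits stronger cross-correlation in the noise than (B2). Offsets in eigenvalue ratios are used in [5, 6].

Sharper results assume independence in the noise. Li, Wang and Yao [7] treat independent noise entries with $K\asymp N$. Qiao, Wang, Yao and Zhang [8] give a weighted rule that is consistent when $K^\delta\ll N=O(K)$. Their noise matrix is a two-sided linear transform of a matrix with i.i.d. entries.

Theorem 4.1 shows that, without such independence, the leading eigenvalues of $\tilde M\tilde M^\top$ require $K^{4\delta/3}$ observations. It also gives a rule that needs polynomially fewer than $K^\delta$ whenever $0<\delta<1$.

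### 3.2 QR method

Deterministic comparisons between pivoted factorizations and singular values lose powers of the dimension [2, 9]. These comparisons underlie the condition in [1]. I know of no earlier necessary sample size for (1.2).

### 3.3 Ideas used from elsewhere

Estimating spectral moments by products of independent pieces follows Kong and Valiant [10]. The boundary $\lambda\asymp\sqrt{K/N}$ is familiar from Gaussian spiked models, and the lower bound for $\mathcal R_5$ adapts the usual second-moment argument; see [11]. That rare large observations create outlying eigenvalues goes back at least to [12]. One step of Lemma 5.2 is the trace exponential argument of [13].

## 4 Model Order: A Sample Size Perspective

**Definition 4.1.** The *risk* of a rule is $\sup_{\mathcal C_K}\mathbb P(\hat p\ne p)$. A family has *critical sample size* $N_*(K)$ if the following hold along every sequence with $K,N\to\infty$.

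1. If $N/N_*\to\infty$, some rule in the family has risk tending to zero.
2. If $N/N_*\to0$, every rule in the family eventually has risk at least $1/3$.

**Theorem 4.1.** *Fix $m\ge1$, $P\ge3$ and $0\le\delta<1$, and let $C_0$ be sufficiently large in terms of $m$ and $P$. Under (B1)–(B4), the families $\mathcal R_1,\ldots,\mathcal R_5$ have critical sample sizes*
$$
N_1=K^{1+4\delta},\qquad N_2=K^{3\delta}+K^{(1+6\delta)/3},\qquad N_3=K^{2\delta}+K^{(1+4\delta)/3},
$$
$$
N_4=K^{4\delta/3},\qquad N_5=1+K^{2\delta-1}.
$$
*In $\mathcal R_2$, the critical size is attained by the offset $\tau=\nu$ of (1.3), which does not depend on $\delta$.*

When a critical size is bounded, the theorem says that any $N\to\infty$ suffices.

The proof uses the quantities $s=K^{1/2-\delta}$ and $t=\nu/s$. They satisfy $\sqrt\lambda=sK^{\delta/2}$ and
$$
t=\Big(\frac{K^{2\delta}}N\Big)^{1/2}+\Big(\frac{K^{(1+4\delta)/3}}N\Big)^{3/4},\qquad
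tK^{\delta/2}=\Big(\frac{K^{3\delta}}N\Big)^{1/2}+\Big(\frac{K^{(1+6\delta)/3}}N\Big)^{3/4}. \tag{4.1}
$$

## 5 Perturbation Analysis of $\tilde M$

Three lemmas are proved in this section. Mixing enters through one fact: the joint law of the past and the future, separated by $g$, has a density within $1\pm\psi(g)$ with respect to the product of their laws.

Since $\psi(1)\le C_0^2$, the expectation of a nonnegative function of past and future is at most $C$ times its value under independence. Likewise, conditioning a nonnegative function of the future on the past multiplies its mean by at most $C$.

**Lemma 5.1.** *Let $Z_n=\phi(y_n,\ldots,y_{n+m})$ be centred, with values in a Euclidean space. Let $S$ be a sum of at most $N$ consecutive terms, and let $G$ be centred Gaussian with the covariance of $S$.*

*(a) $\operatorname{Cov}S\preceq CN\operatorname{Cov}Z_0$.*

*(b) If $\Phi$ is four-linear and $|\Phi(z_1,\ldots,z_4)|\le\prod_i\|z_i\|$, then*
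$$
|\mathbb E\Phi(S,S,S,S)-\mathbb E\Phi(G,G,G,G)|\le CN\,\mathbb E\|Z_0\|^4 .
$$

*(c) Let $\xi_n,\eta_n$ be fixed vector functions of $y_n$, with second-moment matrices $\Sigma_\xi,\Sigma_\eta$. If $Z_n$ is the centred version of $\xi_{n+l}\eta_n^\top$, $1\le l\le m$, then*
$$
\operatorname{Cov}S\preceq CN\operatorname{Cov}(\Sigma_\xi^{1/2}W\Sigma_\eta^{1/2}),\qquad
\mathbb E\|Z_0\|_F^4\le C\,\mathbb E\|\xi_0\|^4\,\mathbb E\|\eta_0\|^4 .
$$

*Proof.* (a) For $g>m$, the correlation of $\langle v,Z_0\rangle$ and $\langle v,Z_g\rangle$ is at most $\psi(g-m)$ in absolute value. These bounds are summable.

(b) Let $Z'$ be an independent copy of the process. By the Gaussian moment formula, the difference is a sum over $(n_1,\ldots,n_4)$. Each summand is $\mathbb E\Phi(Z_{n_1},\ldots,Z_{n_4})$ minus three terms, one for each pairing of the arguments, in which one pair is taken from $Z$ and the other from $Z'$. By Hölder's inequality, the summand is at most $4\mathbb E\|Z_0\|^4$ in absolute value.

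Let $g$ be the largest gap between the sorted times, and suppose $g>m$. If the two sides of the gap were independent, the summand would vanish. The density bound therefore makes it at most $C\psi(g-m)\mathbb E\|Z_0\|^4$ in absolute value. At most $CN(g+1)^2$ quadruples have largest gap $g$, and $\sum g^2\psi(g)\le C_0^2$. Summing proves (b).

(c) For every matrix $B$, comparison with independence gives
$$
\mathbb E(\xi_l^\top B\eta_0)^2\le C\|\Sigma_\xi^{1/2}B\Sigma_\eta^{1/2}\|_F^2 .
$$
Now apply (a). The fourth-moment bound follows from the same comparison. ∎

**Lemma 5.2.** *Under (B1)–(B4):*

*(a) $\|Q^\top(\tilde M-M)\|_F=O_P(\sqrt{K\lambda/N})$.*

*(b) $\max_j\|A\tilde M(:,j)\|=O_P(\nu)$.*

*(c) If $N\ge K^{1/3}$, then $\max_j\|\tilde M(:,j)\|=O_P(\sqrt\lambda+\nu)$.*

*(d) $\|A\tilde M\|=O_P\big(\sqrt{K\lambda/N}+KN^{-3/4}+\sqrt{\lambda\log K}\big)$.*

*Proof.* Lemma 5.1 gives $\operatorname{Cov}\bar y\preceq C\Sigma/N$ and $\mathbb E\bar y_j^4\le C/N^2$. Thus
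$$
\|\bar y\|=O_P(\sqrt{K/N}),\quad \|Q^\top\bar y\|=O_P(\sqrt{\lambda/N}),\quad
\|\bar y\|_\infty=O_P(K^{1/4}N^{-1/2}). \tag{5.1}
$$
The same bounds hold for the means of the first and last $N-l$ observations. Centring adds three outer products of such means. Their contributions are $O_P(\sqrt{K\lambda}/N)$ in (a), $O_P(K^{3/4}/N)$ in (b) and (c), and $O_P(K/N)$ in (d). It therefore suffices to treat $\sum_n y_{n+l}y_n^\top$ for one lag $l$.

(a) Apply Lemma 5.1(c) with $\xi_n=Q^\top y_n$ and $\eta_n=y_n$, and take traces.

(b) The sum $S_j=\sum_n Ay_{n+l}y_{n,j}$ has mean zero by (2.1). Lemma 5.1(c) gives $\operatorname{Cov}S_j\preceq CNI$. Part (b) of that lemma, with $\Phi=\langle z_1,z_2\rangle\langle z_3,z_4\rangle$, gives
$$
\operatorname{Var}\|S_j\|^2\le2\|\operatorname{Cov}S_j\|_F^2+CNK^2\le C(N^2K+NK^2).
$$
Consequently,
$$
\mathbb E\max_j\|S_j\|^2\le CNK+\Big(\sum_j\operatorname{Var}\|S_j\|^2\Big)^{1/2}
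\le C(NK+N^{1/2}K^{3/2})\le CN^2\nu^2 .
$$

(c) By (b), it is enough to consider $z_{n,j}=(q^\top y_{n+l})y_{n,j}$ for a column $q$ of $Q$. Its second and fourth moments are at most $C\lambda$ and $CK^2$. Set it to zero when its modulus exceeds $T=L(NK^3)^{1/4}$, where $L\ge1$. The probability that any term is changed is at most $C/L^4$.

Split the times into residue classes modulo $l+1$. Given the observations before time $n$, the truncated term has second moment at most $C\lambda$, and hence mean at most $C\sqrt\lambda$ in modulus. Subtracting these conditional means leaves a martingale sum $U_j=\sum D_n$ in each class. Rosenthal's martingale inequality [14] states that
$$
\mathbb E\Big|\sum D_n\Big|^6\le C\,\mathbb E\Big(\sum\mathbb E[D_n^2\mid\text{past}]\Big)^3+C\sum\mathbb E|D_n|^6 .
$$
It follows that
$$
\sum_j\mathbb E|U_j|^6\le CK(N^3\lambda^3+NK^2T^2)\le C(N^6\lambda^3+T^6),
$$
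because $K\le N^3$. Since $T/N\le L\nu$, this proves (c).

(d) Put $u_n=y_n\mathbf 1\{\|y_n\|^2\le N\}$ and $v_n=y_n-u_n$. Then
$$
y_{n+l}y_n^\top=u_{n+l}u_n^\top+v_{n+l}y_n^\top+u_{n+l}v_n^\top . \tag{5.2}
$$

For the first term, let $X_n=Au_nu_n^\top A/N$. As $0\preceq X_n\preceq I$,
$$
\mathbb E[e^{X_n}\mid\text{past}]\preceq I+2\,\mathbb E[X_n\mid\text{past}]\preceq(1+C/N)I .
$$
Iterating the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ gives $\mathbb E\operatorname{tr}\exp(\sum X_n)\le CK$. Hence $\|\sum X_n\|=O_P(\log K)$. Also,
$$
\Big\|\frac1N\sum u_nu_n^\top\Big\|\le2\Big\|\sum X_n\Big\|+\frac2N\sum\|Q^\top y_n\|^2=O_P(\lambda).
$$
By the Cauchy–Schwarz inequality, $\|N^{-1}\sum Au_{n+l}u_n^\top\|=O_P(\sqrt{\lambda\log K})$.

After multiplication by $A$, the other two terms of (5.2) have means of norm $O(\sqrt\lambda)$, again by Cauchy–Schwarz. To bound their fluctuations, note that $\Sigma_v=\mathbb Ev_nv_n^\top\preceq\Sigma$. By (2.2),
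$$
\operatorname{tr}\Sigma_v\le C\min(K,K^2/N),\qquad
\operatorname{tr}\Sigma_v^2\le\operatorname{tr}(\Sigma_v\Sigma)\le C(\lambda^2+K^2/N).
$$
For $G=\Sigma_v^{1/2}W\Sigma^{1/2}$, or its transpose,
$$
\mathbb E\operatorname{tr}(GG^\top)^2
=(\operatorname{tr}\Sigma)^2\operatorname{tr}\Sigma_v^2+(\operatorname{tr}\Sigma_v)^2\operatorname{tr}\Sigma^2+\operatorname{tr}\Sigma_v^2\operatorname{tr}\Sigma^2
\le C(K^2\lambda^2+K^4/N).
$$
The function $\operatorname{tr}(GG^\top)^2$ is convex, so its Gaussian expectation increases with the covariance. Apply Lemma 5.1(b) and (c), with $\Phi=\operatorname{tr}(z_1z_2^\top z_3z_4^\top)$, to either centred sum $S$. This gives
$$
\mathbb E\|S\|^4\le\mathbb E\operatorname{tr}(SS^\top)^2\le C(N^2K^2\lambda^2+NK^4).
$$
Division by $N^4$ completes the proof. ∎

The last lemma transfers column bounds to pivots. Define
$$
d_k=\min_{\dim V<k}\ \max_j\ \operatorname{dist}(\tilde M(:,j),V),
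$$
where $V$ ranges over linear subspaces.

**Lemma 5.3.** *If $B$ consists of $r$ columns of $\tilde M$, then $d_k\ge\sigma_k(B)/\sqrt r$. Every pivot used in (1.2) satisfies $d_k\le\gamma_k\le kd_k$.*

*Proof.* Projecting $B$ onto an optimal $V$ gives a matrix of rank less than $k$ within distance $\sqrt r\,d_k$ of $B$. This proves the first claim. Property (H1) gives $d_k\le\gamma_k$. Property (H2) and the first claim, with $r=k$, give $\gamma_k\le kd_k$. ∎

## 6 Rules that Attain the Critical Sizes

In this section, the sufficiency half of Theorem 4.1 is proved.

### 6.1 QR rules

Suppose $N\gg N_3$, so that $t\to0$. By (2.1) and Lemma 5.2(a), $\sigma_p(\tilde M)\ge\sigma_p(Q^\top\tilde M)\ge c\lambda$ with probability tending to one. On this event, Lemma 5.3 gives $\gamma_k\ge cs$ for $k\le p$. Lemmas 5.2 and 5.3 also give
$$
\gamma_k=O_P(\sqrt\lambda)\quad(k\le p),\qquad \gamma_k=O_P(\nu)\quad(k>p).
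$$
Counting the indices $i<P$ with $\gamma_i>\sqrt{s\nu}$ is therefore consistent. This settles $\mathcal R_3$.

For any positive offset, the same bounds give
$$
r_i=O_P(K^{\delta/2})\ \ (i<p),\qquad
\frac1{r_p}=O_P\Big(\frac{\nu+\tau}s\Big),\qquad
r_i\le1+O_P\Big(\frac\nu\tau\Big)\ \ (i>p). \tag{6.1}
$$
If $\tau=\nu$, then $r_i/r_p=O_P(tK^{\delta/2})$ for all $i\ne p$. By (4.1), this tends to zero when $N\gg N_2$. This settles $\mathcal R_2$.

Finally, let $N\gg N_1$ and $\tau=\gamma_1/\sqrt{KN}$. Then $t\asymp K^\delta/\sqrt N$, $\tau=O_P(\nu)$ and $1/\tau=O_P(\sqrt{KN}/s)$. For $i\ne p$, (6.1) gives
$$
r_i/r_p=O_P\big(tK^{\delta/2}+t^2\sqrt{KN}\big)=O_P\big(\sqrt{K^{1+4\delta}/N}\big)=o_P(1).
$$
This settles $\mathcal R_1$.

### 6.2 An EVD rule

Let $N\gg N_4$. By Lemma 5.2(a) and (d), $\|\tilde M-M\|=o_P(\lambda)$. Choose $c_1>0$ with $\sigma_p(M)\ge2c_1\sigma_1(M)$ throughout the class, as (2.1) permits. The number of $i<P$ with $\sigma_i(\tilde M)\ge c_1\sigma_1(\tilde M)$ then equals $p$ with probability tending to one.

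### 6.3 A trace rule

Divide the sample into $2P$ consecutive segments of length $\lfloor N/(2P)\rfloor$. Let $\hat M_a$ be the unbiased estimate of $M$ obtained by averaging uncentred lagged products within segment $a$. For $k<P$, put
$$
T_k=\operatorname{tr}(\hat M_1\hat M_2^\top\cdots\hat M_{2k-1}\hat M_{2k}^\top).
$$

**Lemma 6.1.** *If $N\gg N_5$, then $T_k=\operatorname{tr}(MM^\top)^k+o_P(\lambda^{2k})$.*

*Proof.* The joint law of the segments is at most $(1+\psi(1))^{2P}$ times the product law. They may therefore be taken independent.

Write $\hat M_a=M+\Delta_a$ and $\Gamma=I_m\otimes\Sigma$. By Lemma 5.1(c), the covariance of $\Delta_a$ is dominated by that of $CN^{-1/2}\Sigma^{1/2}W_a\Gamma^{1/2}$.

Expand $T_k$, and consider a term containing $r\ge1$ of the $\Delta_a$. It is linear in each of them. Replacing them one at a time by these independent Gaussian matrices can only increase its second moment. Up to transposing and renumbering the $W_a$, the result is
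$$
(CN^{-1/2})^r\operatorname{tr}(W_1B_1\cdots W_rB_r).
$$
Distinct monomials in this trace are orthonormal, so the trace has second moment $\prod_i\|B_i\|_F^2$.

Each $B_i$ has the form $S^{1/2}F_iS'^{1/2}$. Here $S,S'\in\{\Sigma,\Gamma\}$, and $F_i$ is a possibly empty product of copies of $M$ and $M^\top$. Hölder's inequality for Schatten norms gives $\|B_i\|_F\le\sqrt m\,\|\Sigma\|_F\|F_i\|$. There are $2k-r$ copies of $M$ or $M^\top$ in all. By (2.1) and (2.2), the term has $L^2$ norm at most
$$
C\lambda^{2k}\Big(\frac{\lambda^2+K}{N\lambda^2}\Big)^{r/2}=C\lambda^{2k}(N_5/N)^{r/2}=o(\lambda^{2k}).\qquad∎
$$

Let $E_k$ be the $k$th elementary symmetric function of the eigenvalues of $MM^\top$. By (2.1), there is $c_2>0$ such that $E_k/E_1^k\ge2c_2$ for $k\le p$. For $k>p$, $E_k=0$. Newton's identities give the estimates
$$
\hat E_0=1,\qquad \hat E_k=\frac1k\sum_{i=1}^k(-1)^{i-1}\hat E_{k-i}T_i .
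$$
By Lemma 6.1, $\hat E_k=E_k+o_P(\lambda^{2k})$. Hence $\hat p=\max\{k<P:\hat E_k\ge c_2\hat E_1^k\}$ is consistent. This settles $\mathcal R_5$.

## 7 Examples and Lower Bounds

In this section, the necessity half of Theorem 4.1 is proved.

### 7.1 The episode model

Choose disjoint sets of coordinates $I_0,I_1,I_2$ of sizes $\lfloor K/3\rfloor$, $\lfloor\lambda/3\rfloor$, $\lfloor K/3\rfloor$, with $\{1,\ldots,P\}\subset I_0$. The two available loadings are
$$
h_1=\mathbf 1_{I_1},\qquad h_2=K^{-\delta/2}\mathbf 1_{I_2}.
$$
One or both of the corresponding factors will be switched on.

Let the labels $c_n\in\{0,\pm1,\ldots,\pm(P+2)\}$ be i.i.d. The nonzero values are equally likely and have total probability $1/(20(m+1))$. An *episode* starts at $n$ if $c_n\ne0$ and $c_{n-1}=\cdots=c_{n-m-1}=0$. It occupies the times $n$ and $n+1$. Times in different episodes differ by more than $m$.

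Fix $0<\theta\le1$ and $D\in\{1,P\}$. In an episode, set
$$
(y_n,y_{n+1})=\begin{cases}
\pm(h_i,-h_i),& c_n=\pm(P+i)\text{ and factor }i\text{ is on},\\
\theta(b_n,a_{n+1}),&1\le c_n\le D,\\
\theta(-b_n,0),&-D\le c_n\le-1 .
\end{cases}
$$
All other observations are zero. The first line is the factor part, and the other two are the noise.

The vector $b_n$ has one of three forms:
$$
\text{(I)}\ \ e_{|c_n|},\qquad
\text{(II)}\ \ \zeta_n(KN)^{1/4}e_{J_n},\qquad
\text{(III)}\ \ \zeta_nN^{1/4}a_n' .
$$
Here $a_n,a_n'$ are uniform sign vectors supported on $I_0$, $J_n$ is uniform on $I_0$, and $\zeta_n$ is Bernoulli with mean $L/N$. These variables are independent of each other, across time, and of the labels. The constant $L=L(m,P)$ is chosen in Lemma 7.2.

**Lemma 7.1.** *These models belong to $\mathcal C_K$ for large $K,N$, provided $C_0$ is large in terms of $m$ and $P$.*

*Proof.* Condition (B3) is immediate. Factor $i$ equals $\chi_n-\chi_{n-1}$, where $\chi_n=\pm1$ if an episode with label $\pm(P+i)$ starts at $n$, and $\chi_n=0$ otherwise. Changing the sign of one label does not move any episode. Hence $\Sigma_{xx}(0)=2\pi_0 I$ and $\Sigma_{xx}(1)=-\pi_0 I$, with $\pi_0=\pi_0(m,P)>0$. This gives (B1).

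In a lagged noise product, or a product of noise and factor, any term containing $a_n$ has mean zero. The remaining terms have mean zero by the sign symmetry of the labels. The noise covariance is diagonal, and all coordinate fourth moments are at most $4L+1$. This gives (B2) and the moment condition.

The observation $y_n$ depends only on $c_{n-m-2},\ldots,c_n$ and $(a_n,a_n',J_n,\zeta_n)$. Thus $\psi(g)=0$ for $g>m+2$. For smaller $g$, past and future are conditionally independent given a word $w$ of at most $m+2$ shared labels. Therefore
$$
\mathbb P(U\cap V)=\sum_w\mathbb P(w)\mathbb P(U\mid w)\mathbb P(V\mid w)\le\frac{\mathbb P(U)\mathbb P(V)}{\min_w\mathbb P(w)},
$$
which bounds $\psi(g)$ in terms of $m$ and $P$. ∎

If a positive definite noise covariance is required, add an independent $N(0,I)$ vector to each $\varepsilon_n$ with probability $N^{-2}$. The assumptions still hold, and the sample changes with probability at most $1/N$.

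**Lemma 7.2.** *For large $K,N$, the following hold with probability at least $3/4$. The matrix $\tilde M$ is block diagonal with respect to $I_0,I_1,I_2$, and zero elsewhere. If factor $i$ is on, its block is $-\hat\pi_ih_ih_i^\top$ at lag one and zero at other lags, with $\hat\pi_i\asymp1$. If it is off, its block is zero. The block $B$ on $I_0$ does not depend on which factors are on, and satisfies the relevant statement below.*

*(a) Take form (I) with $D=1$, and put $\mu=\theta^2\sqrt{K/N}$. The largest column norm of $B$ is of order $\mu$. All columns are within $C\mu K^{-1/4}N^{-1/2}$ of one line through the origin.*

*(b) Take $D=P$, with form (I) if $K\le N$ and form (II) otherwise. All columns have norm at most $C\theta^2\nu$. Some $P$ of them have smallest singular value at least $c\theta^2\nu$.*

*(c) Take form (III) with $D=P$. Then $\sigma_P(B)\ge c\theta^2KN^{-3/4}$.*

*Proof.* With probability at least $0.9$, $c_n=0$ for $0\le n\le m$ and for $N-m\le n\le N$. The first and last $m$ observations then vanish, and every episode in the sample is complete. Factor episodes sum to zero, so $\bar y$ is the mean of the noise and is supported on $I_0$. Moreover,
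$$
\tilde\Sigma_{yy}(l)=\frac{\mathbf 1\{l=1\}}{N-1}\sum_{\text{episode starts }n}y_{n+1}y_n^\top-\frac{N+l}{N-l}\,\bar y\bar y^\top . \tag{7.1}
$$
With probability tending to one, each nonzero label starts a number of episodes of order $N$. This proves the statements about the block structure.

Since $B$ is proportional to $\theta^2$, take $\theta=1$. By (5.1), the last term of (7.1) has norm $O_P(K/N)$. Its largest column norm is $O_P(K^{3/4}/N)=o_P(\nu)$.

*Form (I).* The nonzero noise columns in the first term of (7.1) are
$$
w_k=\frac1{N-1}\sum_{\text{episodes with }c_n=k}a_{n+1},\qquad k\le D .
$$
Given the labels, these are independent vectors with independent centred entries. Chebyshev's inequality gives $\|w_k\|\asymp\sqrt{K/N}$, with pairwise cosines $o_P(1)$. This proves (b) for $K\le N$.

If $D=1$, then $\bar y=(1-1/N)w_1+\beta e_1$, where $\beta=O_P(N^{-1/2})$. Every column of $B$ is therefore within
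$$
C|\beta|\,\|\bar y\|_\infty=O_P(K^{1/4}/N)
$$
of the line through $w_1$. As $\|\bar y\|_\infty\le1$, the largest column norm is $O_P(\sqrt{K/N})$. As $\bar y_1=o_P(1)$, the first column has this order. This proves (a).

*Forms (II) and (III).* Consider the episodes with $1\le c_n\le P$ and $\zeta_n=1$. For a large constant $L$, their number lies between $P$ and a constant with probability at least $0.95$. With probability tending to one, their indices $J_n$ are distinct and their sign vectors have pairwise cosines $o(1)$.

In form (II), each such episode contributes one column with norm of order $(KN)^{1/4}\sqrt K/N=(K/N)^{3/4}$. This proves (b) for $K>N$.

In form (III), each contributes $N^{1/4}a_{n+1}a_n'^\top/(N-1)$. Their sum has at least $P$ singular values of order $KN^{-3/4}$, and this dominates $K/N$. This proves (c).

Finally, the constants in the $O_P$ bounds can be chosen so that their total failure probability is below $0.05$. ∎

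The nonzero columns of the two factor blocks have norms of order $\sqrt\lambda$ and $s$, respectively. The arguments of Sections 7.2–7.4 take place on the event of Lemma 7.2.

### 7.2 The rule of [1] overestimates

Let $N=o(N_1)$. Switch on factor 2 only, so that $p=1$. Use Lemma 7.2(a), with $\theta$ chosen so that $\mu=\min(s,\sqrt{K/N})$. Lemma 5.3 gives
$$
\gamma_1\le Cs,\qquad \gamma_2\ge c\mu,\qquad \gamma_3\le C\mu K^{-1/4}N^{-1/2},\qquad \tau\le Cs/\sqrt{KN}.
$$
The bound on $\gamma_2$ holds in both runs that use it. Since $s/\mu=\max(1,\sqrt N K^{-\delta})$,
$$
\frac{r_1}{r_2}\le\frac{Cs(\gamma_3+\tau)}{\mu^2}
\le C\Big(K^{-1/4}+(KN)^{-1/2}+\sqrt{N/K^{1+4\delta}}\Big)\to0 .
$$
Thus $\hat p\ne1$, which proves necessity for $\mathcal R_1$.

### 7.3 A factor can be hidden exactly

Take $\theta=1$. Couple two models by using the same labels and noise: one has factor 1 only, and the other has both factors. Their matrices $\tilde M$ differ only in the $I_2$ block.

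Let $N=o(N_3)$, so that $s=o(\nu)$, and use Lemma 7.2(b). For every subspace of dimension less than $P$, some column of the $I_0$ block is at distance at least $c\nu$ from it, by the argument of Lemma 5.3. Columns of the $I_2$ block have norm $O(s)$. None of them is therefore ever a farthest column, either in the first $P$ steps of the initial pivoting or in a Hybrid-III move. By induction over the moves, the leading columns are identical in the two models.

Every rule in $\mathcal R_3$ thus returns the same answer in both models with probability at least $3/4$. In one of them, it errs with probability at least $3/8$.

Next let $N=o(N_4)$, so that $\lambda=o(KN^{-3/4})$, and use Lemma 7.2(c). The factor blocks have norm $O(\lambda)$. In both models, the $P$ leading singular values of $\tilde M$ are therefore exactly those of $B$. The same error bound follows for $\mathcal R_4$.

### 7.4 No offset prevents failure below $N_2$

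If $\delta=0$, then $N_2=N_3$, and Section 7.3 applies because $\mathcal R_2\subset\mathcal R_3$.

Let $\delta>0$ and $N=o(N_2)$. Switch on both factors, and use Lemma 7.2(b) with $\theta^2\nu=\min(s,\nu)$. The block structure gives
$$
d_1\ge csK^{\delta/2},\qquad d_2\le Cs,\qquad d_3\ge c\min(s,\nu).
$$
By (4.1), $d_1d_3/d_2^2\ge cK^{\delta/2}\min(1,t)\to\infty$. For large $K,N$ and every $\tau>0$,
$$
(\gamma_1+\tau)(\gamma_3+\tau)\ge(\sqrt{d_1d_3}+\tau)^2>(2d_2+\tau)^2 .
$$
Both values of $\gamma_2$ are at most $2d_2$, so $r_1>r_2$. Hence $\hat p\ne2$, whatever offset is used.

### 7.5 Unrestricted rules

Only $\delta>1/2$ needs a proof. Suppose $NK^{1-2\delta}\to0$.

Generate the two factors of Section 7.1 from independent label sequences, and use independent $N(0,I)$ noise. Give the entries of $h_2$ independent random signs. For every choice of signs the model belongs to $\mathcal C_K$, by the argument of Lemma 7.1. So does the model with factor 2 switched off.

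Only the coordinates in $I_2$ distinguish these models, and they are independent of the other coordinates. Let $\Lambda$ be the likelihood ratio of the two-factor mixture to the one-factor model. Let $x\in\mathbb R^N$ be the path of factor 2, and let primes denote independent copies. The Gaussian shift formula and $\cosh u\le e^{u^2/2}$ give, under the one-factor model,
$$
\mathbb E\Lambda^2=\mathbb E\exp\big(\langle h_2,h_2'\rangle\langle x,x'\rangle\big)
\le\mathbb E\exp\big(\tfrac12K^{1-2\delta}\langle x,x'\rangle^2\big).
$$

The variables $x_nx_n'$ are bounded, centred and $(m+2)$-dependent. Splitting them into $m+3$ residue classes and applying Hoeffding's inequality gives $\mathbb P(|\langle x,x'\rangle|>u)\le Ce^{-cu^2/N}$. Hence $\mathbb E\Lambda^2\to1$.

The total variation distance therefore tends to zero, and every rule has risk at least $1/2-o(1)$. This completes the proof of Theorem 4.1. ∎

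## 8 Conclusion and Discussions

Under (B1)–(B4), the exponent $5+4\delta$ in [1] can be replaced by $1+4\delta$, and by nothing smaller. Even with strong factors, the original rule can fail whenever $N=o(K)$. Changing the offset to $(K/N)^{1/2}+(K/N)^{3/4}$ extends its range for strong factors to $K=o(N^3)$. No other use of the leading pivot columns improves that exponent, whereas the EVD rule has no dimension restriction in this case. The trace rule keeps this freedom for all $\delta\le1/2$.

The result has three limits.

1. The sample sizes are worst-case. The examples for $\mathcal R_1,\ldots,\mathcal R_4$ use noise that is white but not independent, and independent noise may permit smaller samples.
2. The bound $P$ is arbitrary but fixed. Rules that use the whole QR diagonal or the whole spectrum are covered only by the lower bound $N_5$.
3. The upper bounds use uniform $\psi$-mixing, including the bound on $\psi(1)$. They are not claimed for the $\alpha$-mixing alternative in [1].
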